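# The reach of the hard-disk set and the first unstable jam

Claude

*Autonomous unpublished manuscript*

**Abstract:** How close to its targets can a jam of hard disks be and still be a saddle? We answer this exactly for $N\ge2$ congruent balls of diameter $d$ in $\mathbb R^n$, $n\ge2$, with a least-squares tracking cost and no walls. Every Karush–Kuhn–Tucker (KKT) point closer than $d/\Lambda_N$ to the targets is the unique global minimizer, and a straight chain is a strict saddle at every larger distance. The constant $\Lambda_N$ is given by a maximization on a path and satisfies $\Lambda_N=2\sqrt N\,(1+O(N^{-2/3}))$. Consequently the reach, or best prox-regularity constant, of the hard-ball configuration space is $d/\Lambda_N$. Its order is $N^{-1/2}$, rather than the $N^{-3/2}$ reported earlier. The proof writes any compressive stress as an average of spanning-tree flows and then straightens the trees. It also gives a global optimality test for heterogeneous finite-horizon programs with convex local sets and costs that are strongly convex in the positions. For the least-squares model, exact normal refresh converges linearly to the global minimizer from every feasible start closer than $d/\Lambda_N$ to the targets.

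**Keywords:** reverse-convex constraints; unilateral contact; positive reach; prox-regularity; stress matrix; spanning trees; global optimality

**Mathematics Subject Classification:** 90C26, 49J52, 52C25, 05C50

## 1. Introduction

Consider $N$ disks that track given targets and may not overlap. Xue and Chen [1] analyze multiplier methods for this problem and for its finite-horizon version with heterogeneous dynamics. Under a strict-point condition, their normal-refresh iteration has KKT cluster points. They also show that stationarity is not enough: a jammed regular polygon with antipodal targets is a KKT strict saddle.

That polygon is far from its targets. We ask how near to its targets a saddle can be, and which contact graph comes nearest. The answer tells us when a KKT point is automatically a global minimizer. It also tells us when the projection onto the non-overlap set is unique.

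One might expect the extremal jam to be a wedge, an arch, or a branched network, since these can concentrate small loads into large contact forces. We prove that the straight chain is extremal for every $N$ and in every dimension $n\ge2$.

The contributions are the following:

1. The largest eigenvalue of a compressive stress matrix is bounded by the net forces on the vertices, with the best constants for the Euclidean and maximum norms (Theorem 2.1).
2. For congruent balls without walls, the distance at which saddles first appear is determined in both norms. The Euclidean value is the reach of the configuration space (Theorem 2.2).
3. In the same model, exact normal refresh converges linearly to the global minimizer from feasible starts within that distance of the targets (Theorem 2.3).
4. For heterogeneous programs that are strongly convex in the positions, a bound on the consensus multipliers certifies global optimality. Local convex constraints may be active (Theorem 6.1).

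Section 2 gives the main statements. They are proved in Sections 4–6 and Appendices A and B.

## 2. Main results

Fix $N\ge2$, $n\ge2$, and $d>0$. For $p\in(\mathbb R^n)^N$, write $\|p\|$ for the Euclidean norm and $\|p\|_\infty=\max_i\|p_i\|$. The *position model* with targets $t$ is

$$
\min_{p\in X}\ \tfrac12\|p-t\|^2,\qquad X=\{p:\|p_i-p_j\|\ge d\ \text{ for all } i<j\}. \tag{2.1}
$$

The *reach* of $X$ is the supremum of the radii $R$ such that every $t$ with $\operatorname{dist}(t,X)<R$ has a unique nearest point in $X$ [2].

Two constants are defined on the path $1,\dots,N$. For $\varphi\in\mathbb R_+^N$, let $x(\varphi)\in\mathbb R^N$ have coordinate sum zero and increments $x_{i+1}-x_i=(\varphi_i+\varphi_{i+1})^2$. Set

$$
\Lambda_N=\max_{\varphi\ge0,\ \|\varphi\|=1}\|x(\varphi)\|,\qquad
\ell_N=\max_{\|v\|=1}\sum_{k=1}^{N-1}\min\{k,N-k\}\,(v_{k+1}-v_k)^2. \tag{2.2}
$$

Appendix B expresses $\ell_N$ through Laguerre polynomials and proves

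$$
2N-8N^{1/3}\le \ell_N\le\sqrt N\,\Lambda_N\le 2N. \tag{2.3}
$$

A *stress* on points $q_1,\dots,q_N\in\mathbb R^n$ is a symmetric array $\nu_{ij}\ge0$ that vanishes whenever $q_i=q_j$. With $e_{ij}(q)=(q_i-q_j)/\|q_i-q_j\|$, its *load* $u$ and its *Laplacian* $L_\nu$ are given by

$$
u_i=\sum_j\nu_{ij}\,e_{ij}(q),\qquad v^\top L_\nu v=\sum_{i<j}\nu_{ij}(v_i-v_j)^2 .
$$

Thus $\nu_{ij}$ is a compressive force and $u_i$ is the net force on point $i$. A *straight chain* consists of $N$ collinear points at spacing $d$, with stress only between consecutive points.

**Theorem 2.1** (Chain bound). *Every stress on $N$ points satisfies*

$$
\lambda_{\max}(L_\nu)\le\Lambda_N\|u\|\qquad\text{and}\qquad\lambda_{\max}(L_\nu)\le\ell_N\|u\|_\infty .
$$

*Each inequality is an equality for some nonzero stress on a straight chain.*

The stressed pairs in Theorem 2.1 may have any lengths. This lets us apply it to frozen normals as well as to true contacts.

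**Theorem 2.2** (First saddle and reach). *For the position model* (2.1):

1. *A KKT point $p$ with $\|p-t\|<d/\Lambda_N$ or $\|p-t\|_\infty<d/\ell_N$ is the unique global minimizer.*
2. *For every $R>d/\Lambda_N$, there are targets $t$ for which a straight chain $p$ is a KKT strict saddle with $\|p-t\|=R$. The same holds in the norm $\|\cdot\|_\infty$ for every $R>d/\ell_N$.*
3. *The reach of $X$ is*
$$
\operatorname{reach}(X)=\frac{d}{\Lambda_N}=\frac{d}{2\sqrt N}\bigl(1+O(N^{-2/3})\bigr).
$$

For $\kappa\ge0$, the normal-refresh iteration [1, (6.8)] for this model is

$$
\begin{aligned}
C(q)&=\{p:\langle e_{ij}(q),p_i-p_j\rangle\ge d\ \text{ for all } i<j\},\\
p^{r+1}&=\operatorname*{argmin}_{p\in C(p^r)}\ \tfrac12\|p-t\|^2+\tfrac\kappa2\|p-p^r\|^2 .
\end{aligned}\tag{2.4}
$$

**Theorem 2.3** (Normal refresh inside the reach). *Let $p^0\in X$ and suppose $\theta:=\Lambda_N\|p^0-t\|/d<1$. Then* (2.1) *has a unique minimizer $p^\star$, and the exact iterates* (2.4) *satisfy*

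$$
\|p^{r+1}-p^\star\|^2\le\frac{\kappa+\theta}{\kappa+2-\theta}\,\|p^r-p^\star\|^2\qquad(r\ge0).
$$

*For every $\theta>1$, there is an instance in which the iteration remains at a strict saddle.*

## 3. Related work

Sets of positive reach were introduced by Federer [2]. The reach is the largest $\eta$ for which a set is $\eta$-prox-regular [3]. For hard disks of radius $d/2$, this constant has been studied in crowd-motion models.

Maury and Venel [4] proved that it is positive, with an explicit value that they do not claim to be optimal. Their method, extended by Venel [5], bounds the sum of all contact multipliers through an inverse triangle inequality. Maury, Roudneff-Chupin, Santambrogio, and Venel [6, Proposition 1] state prox-regularity with

$$
\eta\le\frac d2\sqrt{\frac{12}{N(N^2-1)}}. \tag{3.1}
$$

**Table 1.** Prox-regularity constants for $N$ congruent balls.

| Work | Dimension | Constant | Status |
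|---|---|---|---|
| [4, Prop. 2.17, arXiv version] | $2$ | about $d\,2^{-3N}12^{-3N^2}$ | lower bound |
| [6, Prop. 1] | $2$ | $\sim\sqrt3\,d\,N^{-3/2}$ | see below |
| Theorem 2.2 | $n\ge2$ | $d/\Lambda_N\sim\frac12 d\,N^{-1/2}$ | exact for every $N$ |

In [6], the right side of (3.1) is described as an upper bound obtained from aligned disks. Theorem 2.2 confirms that it is an admissible constant, but shows that it is not an upper bound on the best constant when $N\ge3$. Section 7.2 checks this disagreement independently of our main argument. We have not consulted the reference that [6] cites for the calculation.

Several ingredients below are classical. Certifying a global minimum by a positive semidefinite Lagrangian Hessian is standard, and for distance constraints it is the stress-energy argument of Connelly [7]. The spanning-tree formula for electrical currents is due to Kirchhoff; see [8, Section II.1]. Moving branches is a familiar device in extremal problems for tree Laplacians [9], and the link between Laplacian eigenvalues and the variance of graph embeddings is developed in [10]. Iteration (2.4) is an inner approximation method in the sense of [11].

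What we add is the use of Kirchhoff's formula to dominate a compressive stress, the solution of the resulting extremal problem on trees, and the sharp thresholds that follow.

## 4. The contact program and its stresses

We use a form of the program in [1] that also contains (2.1):

$$
\min_{z\in\mathcal Z}F(z)\quad\text{s.t.}\quad\|P_i^kz-P_j^kz\|\ge d_{ij},\qquad ij\in\mathcal E,\ \ k=1,\dots,K. \tag{4.1}
$$

The convex set $\mathcal Z$ contains the dynamics and local bounds. The affine map $P^k=(P_1^k,\dots,P_N^k)$ extracts the positions at time $k$. For this program, put $d=\min_{ij\in\mathcal E}d_{ij}>0$.

**Assumption 4.1** (Strong convexity in the positions). *The cost $F$ is differentiable, and for some $\sigma>0$ and all $z,z'\in\mathcal Z$,*

$$
F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+\frac\sigma2\sum_k\|P^kz'-P^kz\|^2 .
$$

This holds for a quadratic position-tracking cost with weights at least $\sigma$, plus any differentiable convex input cost.

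A feasible $z$ is a KKT point if there are stresses $\nu^k$ on $P^kz$, supported on the active pairs, whose loads $u^k$ satisfy

$$
\langle\nabla F(z),z'-z\rangle\ge\sum_k\langle u^k,P^kz'-P^kz\rangle\qquad(z'\in\mathcal Z). \tag{4.2}
$$

In the lifting of [1], the vectors $-u^k$ are the consensus multipliers.

The position model has $K=1$ and $\sigma=1$, and (4.2) reads $p-t=u$. Dilation strictly opens every contact, so the Mangasarian–Fromovitz condition holds and every local minimizer of (2.1) is a KKT point. With the constraints written as $d^2-\|p_i-p_j\|^2\le0$, the multipliers are $\nu_{ij}/(2d)$, and the Lagrangian Hessian is

$$
(I-L_\nu/d)\otimes I_n. \tag{4.3}
$$

As in [1, Definition 6.18], a *KKT strict saddle* is a KKT point at which this Hessian is negative along some direction of the critical cone.

**Lemma 4.2** (Linearization error). *Let $q$ and $q'$ both satisfy the clearances $d_{ij}$ on $\mathcal E$. For every stress $\nu$ on $q$ supported on $\mathcal E$,*

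$$
\sum_{ij\in\mathcal E}\nu_{ij}\bigl(d_{ij}-\langle e_{ij}(q),q_i'-q_j'\rangle\bigr)\le\frac{\lambda_{\max}(L_\nu)}{2d}\|q'-q\|^2 .
$$

*Proof.* Fix a pair and put $s=\|q_i-q_j\|$ and $a=\langle e_{ij}(q),q_i'-q_j'\rangle$. If $a<d_{ij}$, then

$$
\|(q'-q)_i-(q'-q)_j\|^2\ge s^2+d_{ij}^2-2sa=(s-d_{ij})^2+2s(d_{ij}-a)\ge2d\,(d_{ij}-a).
$$

If $a\ge d_{ij}$, the inequality between the outer terms is trivial. Multiply by $\nu_{ij}$ and sum over the pairs. ∎

## 5. Spanning trees and the chain bound

### 5.1. Reduction to trees

Let $T$ be a tree on $\{1,\dots,N\}$, and let $T_{ij}$ be the component containing $i$ after the edge $ij$ is deleted. For $b,\varphi\in\mathbb R_+^N$, write $b(S)=\sum_{i\in S}b_i$ and define

$$
f_{ij}=\min\{b(T_{ij}),b(T_{ji})\},\qquad\Psi(T,b,\varphi)=\sum_{ij\in T}f_{ij}(\varphi_i+\varphi_j)^2 .
$$

**Lemma 5.1** (Tree domination). *Let $\nu$ be a stress with load $u$, and let $v\in\mathbb R^N$. Put $b_i=\|u_i\|$ and $\varphi_i=|v_i|$. Then $v^\top L_\nu v\le\max_T\Psi(T,b,\varphi)$.*

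*Proof.* Give each stressed pair the conductance $w_{ij}=\nu_{ij}/\|q_i-q_j\|$. Then $\nu_{ij}e_{ij}=w_{ij}(q_i-q_j)$. In each coordinate, the forces are therefore an electrical current with potential $q$ and sources $u$.

Suppose first that the stressed pairs form a connected graph on all $N$ points. Draw a spanning tree $T$ with probability proportional to $\prod_{ij\in T}w_{ij}$. Kirchhoff's theorem [8, Section II.1] says that the unit current between two vertices is the expectation of the unit flow along their path in $T$. Since $\sum_iu_i=0$, linearity gives

$$
\nu_{ij}e_{ij}=\mathbb E\Bigl[\mathbf 1_{\{ij\in T\}}\sum_{k\in T_{ij}}u_k\Bigr]. \tag{5.1}
$$

If the graph is disconnected, draw a tree in each component and join these into one tree by fixed extra edges. Every component has total load zero, so (5.1) remains true.

The loads on the two sides of a tree edge have opposite sums. Hence the sum in (5.1) has norm at most $f_{ij}$, and $\nu_{ij}\le\mathbb E[\mathbf 1_{\{ij\in T\}}f_{ij}]$. Multiply by $(v_i-v_j)^2\le(\varphi_i+\varphi_j)^2$ and sum. ∎

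### 5.2. Straightening a tree

Call $b(S)$ the *weight* of $S$. A vertex $o$ is a *centroid* if every component of $T-o$ has at most half of the total weight. A centroid exists: any vertex minimizing the $b$-weighted sum of graph distances is one.

Root $T$ at a centroid $o$ and give each edge $ij$ the length $(\varphi_i+\varphi_j)^2$. Let the *depth* $D_i$ be the length of the path from $o$ to $i$. Each $f_{ij}$ is the weight of the side not containing $o$, so

$$
\Psi(T,b,\varphi)=\sum_i b_iD_i. \tag{5.2}
$$

To *hang* a set of vertices from a vertex $k$ means to detach them and reattach them as a path starting at $k$. They keep their values of $b$ and $\varphi$, and their new depths are at least $D_k$.

A *spider* is a rooted tree in which every vertex other than $o$ has degree at most two. Its *legs* are the components of $T-o$. The *length* of a leg is the depth of its last vertex.

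**Lemma 5.2** (Spiders and paths). *Let $b,\varphi\in\mathbb R^N_+$ with $\|\varphi\|=1$.*

1. *For every tree $T$, there is a spider $T'$ rooted at a centroid with $\Psi(T',b,\varphi)\ge\Psi(T,b,\varphi)$.*
2. *If $T$ is a path, then $\Psi(T,b,\varphi)\le\Lambda_N\|b\|$.*

*Proof.* In each component of $T-o$, keep the path to a deepest vertex and hang the rest of the component from that vertex. The component weights are unchanged and no depth decreases. The first claim follows from (5.2).

For the second, label the path in order and put $x=x(\varphi)$. Then

$$
\sum_ib_i|x_i|=\int_{\mathbb R}b(\{i: s\text{ lies between }0\text{ and }x_i\})\,ds .
$$

For nonzero $s\in(x_k,x_{k+1})$, the set in the integrand is $\{i\le k\}$ or $\{i>k\}$. The integral is therefore at least $\Psi$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Proposition 5.3** (Paths are extremal). *For every tree $T$ and all $b,\varphi\in\mathbb R_+^N$ with $\|\varphi\|=1$,*

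$$
\Psi(T,b,\varphi)\le\ell_N\max_i b_i\qquad\text{and}\qquad\Psi(T,b,\varphi)\le\Lambda_N\|b\| .
$$

*Proof.* The function $\Psi$ is monotone and homogeneous in $b$, so for the first bound we may take $b\equiv1$. By Lemma 5.2, we may also take $T$ to be a spider whose legs have at most $\lfloor N/2\rfloor$ vertices each.

If there are more than two legs, keep the two longest and hang all other non-root vertices from their ends. Since $2\lfloor N/2\rfloor\ge N-1$, this can be done with at most $\lfloor N/2\rfloor$ vertices in each leg. The root remains a centroid and no depth decreases. We reach a path with $f_{k,k+1}=\min\{k,N-k\}$, and the choice $v_i=(-1)^i\varphi_i$ in (2.2) gives $\Psi\le\ell_N$.

For general $b$, the vertices need not split into two legs of admissible weight, and $\varphi$ must be changed as well. The second bound is proved in Appendix A. ∎

### 5.3. Proof of Theorem 2.1

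Lemma 5.1 and Proposition 5.3 give both inequalities.

For equality, take a straight chain along a unit vector $a$. Let $\nu_k$ be the stress between $k$ and $k+1$, with $\nu_0=\nu_N=0$. Its load is $u_i=(\nu_{i-1}-\nu_i)a$. The choice $\nu_k=\min\{k,N-k\}$ has $\|u\|_\infty=1$ and $\lambda_{\max}(L_\nu)=\ell_N$.

For the Euclidean bound, let $\varphi$ attain $\Lambda_N$, put $x=x(\varphi)$, and set $\nu_k=-\sum_{i\le k}x_i$. These numbers are nonnegative because $x$ is nondecreasing with sum zero. The load is $u_i=x_ia$. For $v_i=(-1)^i\varphi_i$, summation by parts gives

$$
v^\top L_\nu v=\sum_k\nu_k(x_{k+1}-x_k)=\|x\|^2=\Lambda_N\|u\| .\qquad∎
$$

## 6. Global optimality, reach, and convergence

### 6.1. A test on the consensus multipliers

**Theorem 6.1** (Global optimality test). *Under Assumption 4.1, let $z$ be a KKT point of* (4.1) *whose loads satisfy*

$$
\min\{\Lambda_N\|u^k\|,\ \ell_N\|u^k\|_\infty\}<\sigma d\qquad(k=1,\dots,K).
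$$

*Then $z$ is a global minimizer, and every global minimizer has the same positions as $z$.*

*Proof.* Let $z'$ be feasible, and apply Lemma 4.2 with $q=P^kz$ and $q'=P^kz'$. Since $\nu^k$ is supported on active pairs, the left side of the lemma equals $-\langle u^k,q'-q\rangle$. Together with (4.2) and Assumption 4.1, this gives

$$
F(z')-F(z)\ge\frac12\sum_k\Bigl(\sigma-\frac{\lambda_{\max}(L_{\nu^k})}{d}\Bigr)\|P^kz'-P^kz\|^2. \tag{6.1}
$$

Every coefficient is positive by Theorem 2.1. ∎

By (2.3), the condition $2\sqrt N\,\|u^k\|<\sigma d$ for all $k$ is sufficient. It uses neither the contact graph nor the individual contact multipliers, which need not be unique.

### 6.2. Proof of Theorem 2.2

Item 1 is Theorem 6.1 with $u=p-t$ and $\sigma=1$.

For item 2, let $p$ be the extremal chain of Section 5.3 for the chosen norm. Scale its stress so that the load has norm $R$, and put $t=p-u$. Then $p$ is a KKT point and $\lambda_{\max}(L_\nu)>d$.

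Let $v$ be a top eigenvector of $L_\nu$, and let $a'$ be a unit vector orthogonal to the chain. The direction $(v_ia')_i$ is tangent to every active constraint, and (4.3) is negative along it. Thus $p$ is a strict saddle. The active gradients of a chain are linearly independent, so $p$ is not a local minimizer [12, Theorem 12.5].

For item 3, every nearest point is a KKT point, so item 1 gives $\operatorname{reach}(X)\ge d/\Lambda_N$. For the converse we use the following result [2, Theorem 4.8(6)]. Let $s_0$ be the supremum of those $s$ for which $p$ is the unique nearest point to $p-su$. If $0<s_0<\infty$, then $p-s_0u$ is not interior to the set of points with a unique nearest point.

Take the Euclidean extremal chain with $\|u\|=1$. Items 1 and 2 give $s_0=d/\Lambda_N$, so $\operatorname{reach}(X)\le d/\Lambda_N$. The asymptotic formula follows from (2.3). ∎

### 6.3. Proof of Theorem 2.3

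Since $p^r\in C(p^r)\subset X$, the iterates are feasible and $\|p^r-t\|$ does not increase. Any minimizer $p^\star$ has $\|p^\star-t\|\le\|p^0-t\|$, so it is unique by Theorem 2.2. Its stress $\nu^\star$ has load $u^\star=p^\star-t$, and $\lambda_{\max}(L_{\nu^\star})\le\theta d$.

Write $p=p^r$ and $p^+=p^{r+1}$. The point $p^+$ is the projection of $c=(t+\kappa p)/(1+\kappa)$ onto the polyhedron $C(p)$. The multipliers of (2.4) form a stress $\nu$ on $p$ with load $u^+=(1+\kappa)(p^+-c)$. Because $p\in C(p)$,

$$
\|u^+\|\le(1+\kappa)\|p-c\|=\|p-t\| .
$$

Theorem 2.1 therefore gives $\lambda_{\max}(L_\nu)\le\theta d$, although the stressed pairs need not touch in $p$.

Put $\varepsilon=p-p^\star$ and $\varepsilon^+=p^+-p^\star$. Complementarity and Lemma 4.2 yield

$$
\begin{aligned}
\langle u^+,\varepsilon^+\rangle&=\sum_{i<j}\nu_{ij}\bigl(d-\langle e_{ij}(p),p_i^\star-p_j^\star\rangle\bigr)\le\tfrac\theta2\|\varepsilon\|^2,\\
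-\langle u^\star,\varepsilon^+\rangle&=\sum_{i<j}\nu^\star_{ij}\bigl(d-\langle e_{ij}(p^\star),p_i^+-p_j^+\rangle\bigr)\le\tfrac\theta2\|\varepsilon^+\|^2 .
\end{aligned}
$$

Add these inequalities and substitute $u^+-u^\star=(1+\kappa)\varepsilon^+-\kappa\varepsilon$. Using $2\langle\varepsilon,\varepsilon^+\rangle\le\|\varepsilon\|^2+\|\varepsilon^+\|^2$, we obtain

$$
(\kappa+2-\theta)\|\varepsilon^+\|^2\le(\kappa+\theta)\|\varepsilon\|^2 .
$$

Finally, every KKT point of (2.1) solves its own subproblem (2.4), with the same multipliers. For $\theta>1$, start at the saddle of Theorem 2.2 with $R=\theta d/\Lambda_N$. ∎

## 7. Examples

### 7.1. Two and three disks

For $N=2$, we have $\Lambda_2=\sqrt2$. The reach is $d/\sqrt2$, in agreement with [4].

For $N=3$, put $Q=\nu_1^2-\nu_1\nu_2+\nu_2^2$. A chain has $\|u\|^2=2Q$ and

$$
\lambda_{\max}(L_\nu)=\nu_1+\nu_2+\sqrt Q\le3\sqrt Q,
$$

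with equality when $\nu_1=\nu_2$. Thus $\Lambda_3=3/\sqrt2$, and the reach is $\sqrt2\,d/3\approx0.471d$. Formula (3.1) gives about $0.354d$.

### 7.2. An independent check of the exponent

Fix a point $i$ of a stress. Put $y_j=e_{ji}(q)$, with $y_j=0$ when $q_j=q_i$. These vectors are subgradients of the convex function $\|\cdot-q_i\|$. Hence $\langle y_j-y_k,e_{jk}\rangle\ge0$ on every stressed pair, and the value is $1$ when $k=i$. It follows that

$$
\sum_j\nu_{ij}\le\langle y,u\rangle\le\sqrt N\,\|u\| .
$$

Gershgorin's theorem gives $\lambda_{\max}(L_\nu)\le2\sqrt N\|u\|$. By (6.1), $\operatorname{reach}(X)\ge d/(2\sqrt N)$. This argument does not use Section 5, and the bound exceeds (3.1) for every $N\ge4$.

The number in (3.1) appears if the largest eigenvalue is replaced by the trace. The chain with loads $u_i=(i-\frac{N+1}2)a$ has $\sum_k\nu_k=\|u\|^2=N(N^2-1)/12$. For this chain, $d\|u\|/\operatorname{tr}L_\nu$ is exactly the right side of (3.1).

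### 7.3. The jammed polygon

Let $p$ be the regular $N$-gon of side $d$ centered at the origin, with $N\ge3$ and targets $t=(1-s)p$, $s>0$. The antipodal targets of [1] have $s>1$.

The polygon is a KKT point with stress $sd/(4\sin^2(\pi/N))$ on each side, so $\lambda_{\max}(L_\nu)\le sd/\sin^2(\pi/N)$. By (6.1), it is the unique global minimizer whenever

$$
\|p-t\|<\tfrac d2\sqrt N\sin(\pi/N).
$$

For large $N$, the polygon thus remains optimal out to at least about $\pi$ times the distance at which the chain becomes a saddle.

## 8. Discussion

The constant $2\sqrt N$ has a mechanical reading. Loads of size $\|u\|/\sqrt N$ accumulate along half of a chain and produce a force $\sqrt N\|u\|/2$ in its middle. A zigzag confined to that region has a Rayleigh quotient close to four times this force. An estimate through the sum of all multipliers counts every contact, and so loses a factor of order $N$.

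The sign of the stress is essential. Compression makes the conductances in Lemma 5.1 nonnegative, so that (5.1) is an average over trees. A framework that also carries tension can have a nonzero stress with zero load, and then no bound in terms of the load is possible.

## 9. Limitations

The thresholds are sharp for congruent balls with equal tracking weights and no walls. For unequal radii, unequal weights, or dynamics, Theorem 6.1 is a sufficient condition based on the smallest clearance and a common modulus $\sigma$. It may be conservative, and its failure does not imply that a KKT point is suboptimal.

The constant $\Lambda_N$ is specified by (2.2); we give no closed form for general $N$. The linear rate is proved only for the position model, with current normals and exact subproblem solutions. Delayed normals are not analyzed.

## 10. Conclusion

Among all compressive stresses on $N$ points with a given load norm, a straight chain maximizes the top eigenvalue of the stress matrix. For congruent balls without walls, this identifies the reach as $d/\Lambda_N\sim d/(2\sqrt N)$. Closer than this to the targets, KKT points are global minimizers, and exact normal refresh from a feasible start converges linearly. At every larger distance, a chain can be a strict saddle.

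## Appendix A. The Euclidean bound in Proposition 5.3

Let $\Lambda>0$ be the maximum of $\Psi(T,b,\varphi)$ over all trees and all unit vectors $b,\varphi\ge0$. We must show that $\Lambda\le\Lambda_N$.

By Lemma 5.2, some maximizer is a spider rooted at a centroid $o$. Choose one with the fewest legs. If it has at most two, it is a path and Lemma 5.2 applies. Assume that it has at least three, so $N\ge4$.

**Step 1: Structure of the maximizer.** Suppose that two legs together have at most half of the weight. Hang the shorter from the end of the longer. The root remains a centroid and no depth decreases, which contradicts the choice of the spider.

Thus any two legs together have more than half of the weight. It follows that there are exactly three legs and that each has less than half.

The root therefore remains a centroid under small changes of $b$. By (5.2), $b$ locally maximizes $\sum_ib_iD_i$ among nonnegative unit vectors, so it is proportional to $(D_i)$. Hence

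$$
b_i=D_i/\Lambda,\qquad V:=\sum_iD_i^2=\Lambda^2 .
$$

Number the legs so that their lengths satisfy $H_1\ge H_2\ge H_3$, and note that $H_1>0$. Let $M_a$ be the sum of the depths in leg $a$. Since $D_o=0$, the centroid condition gives

$$
|M_1-M_2|\le M_3. \tag{A.1}
$$

Let $w$ be the neighbor of $o$ in leg 3. Put $\psi=\varphi_w$ and $D=D_w=(\varphi_o+\psi)^2$, so $D\le H_3$. We have $\psi<1$, since otherwise $H_1=0$.

The quadratic form $\Psi(T,b,\cdot)$ has a nonnegative matrix. Hence $\varphi$ maximizes it on the whole unit sphere and is an eigenvector with eigenvalue $\Lambda$. The eigenvalue equation at $w$ gives $\Lambda\psi\ge f_{ow}(\varphi_o+\psi)\ge b_w\sqrt D$, that is,

$$
V\psi\ge D^{3/2}. \tag{A.2}
$$

**Step 2: Replacing the spider by paths.** Let leg 3 have $m$ vertices, and set $\varphi$ to zero on them. For $s=0,\dots,m$, hang $s$ of them from the end of leg 1 and the others from the end of leg 2. This produces a path carrying a vector $\varphi^s$ with $\|\varphi^s\|^2\le1-\psi^2$.

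Define $y^s\in\mathbb R^N$ on this path as follows:

- it equals $0$ at $o$;
- it equals $D_i$ on the original leg 1 and $-D_i$ on the original leg 2;
- it equals $H_1$ on the vertices added to leg 1 and $-H_2$ on those added to leg 2.

Order the path from leg 2 to leg 1. The increments of $y^s$ are then nonnegative and at most those of $x(\varphi^s)$. With $\delta_s=\sum_iy_i^s$, we get

$$
\|y^s\|^2-\frac{\delta_s^2}{N}=\frac1N\sum_{i<j}(y_i^s-y_j^s)^2\le\|x(\varphi^s)\|^2\le\Lambda_N^2(1-\psi^2)^2. \tag{A.3}
$$

Each moved vertex has $|y^s_i|\ge H_2\ge D_i$, and $w$ is one of them. Therefore

$$
\|y^s\|^2\ge V-D^2+H_2^2,\qquad\|y^{s+1}\|^2=\|y^s\|^2+H_1^2-H_2^2 .
$$

**Step 3: Balancing the two ends.** We have $\delta_s=M_1-M_2+sH_1-(m-s)H_2$. Since $mH_1\ge mH_2\ge M_3$, (A.1) gives $\delta_0\le0\le\delta_m$. Choose $s<m$ with $\delta_s\le0\le\delta_{s+1}$, and put $\tau=-\delta_s\in[0,H_1+H_2]$.

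Average (A.3) for $s$ and $s+1$, giving the latter the weight $\tau/(H_1+H_2)$. The average of $\delta^2$ is $\tau(H_1+H_2-\tau)$, so

$$
\Lambda_N^2(1-\psi^2)^2\ge V-D^2+H_2^2+\tau(H_1-H_2)-\frac{\tau(H_1+H_2-\tau)}N .
$$

Because $N\ge3$ and $2H_2-H_1\le H_2^2/H_1$, the last two terms have sum at least

$$
\frac{\tau^2-2\tau(2H_2-H_1)}N\ge\frac{\tau^2-2\tau H_2^2/H_1}{N}\ge-\frac{H_2^4}{NH_1^2}.
$$

The function $\xi\mapsto\xi-\xi^2/(NH_1^2)$ increases on $[0,H_1^2]$, and $D\le H_2\le H_1$. Hence

$$
\Lambda_N^2(1-\psi^2)^2\ge V-\frac{D^4}{NH_1^2}. \tag{A.4}
$$

**Step 4: Absorbing the imbalance.** We claim that

$$
\frac{D^4}{NH_1^2}\le V\psi^2(2-\psi^2). \tag{A.5}
$$

If $\psi\ge1/4$, then $\psi^2(2-\psi^2)\ge31/256$. Also $V\ge H_1^2+H_2^2+H_3^2\ge3D^2$. The right side of (A.5) is thus at least $93D^2/256$, while the left side is at most $D^2/4$.

If $\psi<1/4$, then $D\le25/16\le2-\psi^2$. From (A.2) and $V\le NH_1^2$, we get

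$$
V\psi^2\ge \frac{D^3}{V}\ge\frac{D^3}{NH_1^2}.
$$

Multiplying these two inequalities proves (A.5).

Combining (A.4) and (A.5) gives $\Lambda_N^2(1-\psi^2)^2\ge V(1-\psi^2)^2$. Since $\psi<1$, we conclude that $\Lambda_N\ge\Lambda$. ∎

## Appendix B. The constants

**Proof of (2.3).** For unit $\varphi$, the entries of $x(\varphi)$ lie in an interval of length $\sum_i(\varphi_i+\varphi_{i+1})^2\le4$. They have mean zero, so their sum of squares is at most their sum of squared distances from the midpoint of that interval. Thus $\Lambda_N\le2\sqrt N$.

The chain with $\nu_k=\min\{k,N-k\}$ has $\|u\|\le\sqrt N$. Theorem 2.1 then gives $\ell_N\le\sqrt N\Lambda_N$.

The remaining inequality is trivial for $N\le8$. For $N\ge9$, put $h=\lceil2N^{1/3}\rceil\le N-1$ and $a=\lfloor(N-h+1)/2\rfloor$. Let $v_{a+j}=(-1)^j\sin(\pi j/h)$ for $0<j<h$, and let $v$ vanish elsewhere. Every edge meeting the support of $v$ has weight at least $a\ge(N-h)/2$. The Rayleigh quotient of $v$ gives

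$$
\ell_N\ge\frac{N-h}2\Bigl(2+2\cos\frac\pi h\Bigr)\ge2N-2h-\frac{\pi^2N}{2h^2}\ge2N-8N^{1/3}.\qquad∎
$$

**Proposition B.1** (Laguerre formula). *Let $\mathcal L_m$ be the Laguerre polynomial of degree $m$. For $N=2m$, the constant $\ell_N$ is the largest real root of $\mathcal L_m+\mathcal L_{m-1}$. For $N=2m+1$, it is the largest real root of $(\lambda-2m)\mathcal L_m(\lambda)+2m\mathcal L_{m-1}(\lambda)$.*

*Proof.* The substitution $v_k=(-1)^k\varphi_k$ makes the matrix defining $\ell_N$ nonnegative and irreducible. Its top eigenvector is therefore symmetric under reversal of the path. For $k\le m$, the eigenvalue equation is

$$
k\varphi_{k+1}=(\lambda-2k+1)\varphi_k-(k-1)\varphi_{k-1}.
$$

The Laguerre recurrence gives $\varphi_k=(-1)^{k-1}\mathcal L_{k-1}(\lambda)\varphi_1$ for $k\le m+1$. For $N=2m$, these values extend to a symmetric eigenvector exactly when $\varphi_{m+1}=\varphi_m$. For $N=2m+1$, the condition is $\lambda\varphi_{m+1}=2m(\varphi_m+\varphi_{m+1})$. These are the stated equations. ∎

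In particular, $\ell_2=2$, $\ell_3=3$, $\ell_4=3+\sqrt5$, and $\ell_5=4+\sqrt6$.
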